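\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\underline{\xi}}
\newcommand{\hi}{\overline{\xi}}

\title{A Cube-Root Law for Solving Two-Stage Wasserstein Distributionally Robust Covering Programs from a Summary of the Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cho and Yang showed that, under an affine policy, a two-stage distributionally robust linear program over a 1-Wasserstein ball on a box depends on the samples only through their mean. In this article, we determine how good a decision based on so little information can be. We consider covering programs with non-negative data and no upper bounds on the decisions, with support $[0,1]^m$, radius $\varepsilon\le m$ in the 1-norm, and sufficiently many samples. We first find the worst-case approximation ratio of the affine-policy decision at every radius, up to a constant factor. Its order is never below $(m/\varepsilon)^{1/2}$, which can be attained without any data. Our main result is that the best ratio attainable from the sample mean is $\Theta((m/\varepsilon)^{1/3})$. It is attained by solving two programs whose sizes do not depend on the number of samples. For $\varepsilon\ge1$, we further consider all deterministic summaries that consist of $D$ continuous statistics or $D$ bits and are computed without reference to the costs and constraint matrices. No such summary of size polynomial in $m$ improves on the mean by more than a constant factor. For $m\le D\le2^m$, the best ratio is $(m/(\varepsilon+\log D))^{1/3}$ up to a factor $O(\log^{2/3}m)$.
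\end{abstract}

\section{Introduction}\label{sec:intro}
Many planning tasks, such as stocking inventory or reserving capacity, require resources to be bought before demand is known and any shortfall to be covered afterwards. Distributionally robust optimization (DRO) with the Wasserstein metric is a common way of basing the first purchase on historical data. Here we study how much solution quality is lost when the data enter such a model only through a short summary.

\subsection{Backgrounds}
A two-stage distributionally robust linear program (2-DRLP) minimizes a here-and-now cost plus the worst expected wait-and-see cost over a family of distributions. Taking this family to be a Wasserstein ball around the empirical distribution gives finite-sample guarantees \cite{esfahani}. However, the standard reformulations contain a block of variables or constraints for every sample.

Cho and Yang \cite{cho} removed this dependence for box supports and the 1-norm. They restrict the wait-and-see decision to an affine policy \cite{bental} and obtain a reformulation in which the samples appear only through their mean. A refined version of their model also uses the box hull of the samples. They keep only the here-and-now decision and solve the second stage exactly once the uncertainty is observed. They assert that the optimality gap can be arbitrarily large at any radius, and they leave its analysis under structural assumptions for future work.

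This approach can lose in two ways. The mean may carry too little information, or the affine policy may use that information poorly. We quantify both losses for covering problems, the standard class for the worst-case analysis of affine policies.

\subsection{Related Work}
Approximation ratios of affine policies are well understood in robust optimization. With $m$ uncertain demands, the worst-case ratio is of order $\sqrt m$ \cite{bg}. For budget uncertainty sets and non-negative recourse with $n$ variables, it is $O(\log n/\log\log n)$ \cite{eg}, which matches the hardness bound in \cite{feige}. These bounds do not carry over to a Wasserstein ball, where the policy must be feasible on the whole support but is charged only near the mean. For DRO, conditions under which affine policies are exactly optimal are given in \cite{georghiou,leclere}.

Other methods reduce the cost of Wasserstein DRO by clustering \cite{mro}, by coresets \cite{coresets}, or by interpolating between the sample-average and robust solutions \cite{shrinkage}. Linhares and Swamy \cite{ls} give approximation algorithms for two-stage Wasserstein covering problems with sampling access to the nominal distribution. These works analyze particular methods, whereas we seek the best ratio over all methods that use a summary of a given size.

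The value of partial distributional information has been studied in other settings. Examples are the relative regret of a newsvendor who knows a few moments \cite{zhu}, the price of ignoring correlations \cite{agrawal}, and information bounds for distributionally robust search \cite{megow}. Sketches of valuation functions \cite{sketch} are also related, although they compress the cost function and we compress the data. We are not aware of earlier tight ratios for the model of \cite{cho}, or for summary-based decisions in 2-DRLPs.

Several of our arguments adapt known ideas. Splitting a policy into a static and a linear part is due to \cite{bg,eg}. Buying resources until no cheap purchase covers much of the remaining demand resembles the greedy steps in \cite{bg,jia}. Set systems with small intersections are a standard source of lower bounds for sketches \cite{sketch}.

\subsection{Contributions}
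Our results concern the covering problems defined in Section~\ref{sec:problem}. We evaluate each here-and-now decision by the exact Wasserstein objective, with the second stage re-optimized. Let the support be $[0,1]^m$, let the radius be $\varepsilon\in(0,m]$, and put $r=m/\varepsilon$.

First, we show that the worst-case ratio of the affine-policy decision is of order
\begin{equation}\label{eq:alpha}
\alpha:=\begin{cases}\sqrt{m/\varepsilon}&\text{if }\varepsilon\le1,\\ \sqrt m&\text{if }1\le\varepsilon\le\sqrt m,\\ m/\varepsilon&\text{if }\sqrt m\le\varepsilon\le m.\end{cases}
\end{equation}
The lower bound also applies to the refined model of \cite{cho}.

Second, we give a rule that uses only the sample mean and has ratio $O(r^{1/3})$, and a rule that uses no data and has ratio $O(r^{1/2})$. Each is optimal for the information it uses; see Table~\ref{tab:main}. Since $\alpha\ge\sqrt r$, the affine policy draws no worst-case benefit from the data, up to a constant factor.

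\begin{table}[t]
\centering
\caption{Worst-case ratios for covering problems on $[0,1]^m$ with at least $r=m/\varepsilon$ samples}\label{tab:main}
\begin{tabular}{lcc}
\toprule
Here-and-now decision&Lower bound&Upper bound\\
\midrule
Affine policy \cite{cho}&$\alpha/16$&$4\alpha$\\
Best rule using no data&$r^{1/2}/2$&$2r^{1/2}+1$\\
Best rule using the sample mean&$r^{1/3}/5$&$3r^{1/3}+4$\\
\bottomrule
\end{tabular}
\end{table}

Third, we consider arbitrary deterministic summaries that consist of $D$ continuous statistics or $D$ bits and do not depend on the costs or constraint matrices. Suppose that $\varepsilon\ge1$ and that there are at least $2m(D+1)$ samples. If $D$ is polynomial in $m$, the ratio is still $\Omega(r^{1/3})$. In particular, all moments up to any fixed order are worth no more than the mean in the worst case, up to a constant factor. For $m\le D\le2^m$, the best ratio is $(m/(\varepsilon+\log D))^{1/3}$ up to a factor $O(\log^{2/3}m)$.

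Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:affine}, \ref{sec:mean} and \ref{sec:summary} establish the three contributions in turn, and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$, and $|\cdot|$ is the 1-norm or the cardinality. The symbols $e_j$, $\one$ and $\one_W$ stand for a unit vector, the all-ones vector and the indicator vector of a set $W$. Inequalities, minima, maxima, the positive part $(\cdot)_+$ and the product $\circ$ act entrywise on vectors. The point mass at $z$ is $\delta_z$. Logarithms have base 2.

\section{Problem Formulation}\label{sec:problem}
In this section, we define the covering 2-DRLP and the ratio of a rule, and we record the basic estimates used later.

The demand $\xi$ lies in a box $\Xi=[\lo,\hi]\subset\R^m_+$ with side lengths $\omega:=\hi-\lo$. We fix a radius $\varepsilon\in(0,|\omega|]$ and put $r:=|\omega|/\varepsilon\ge1$. For a distribution $\PP$ on $\Xi$, the Wasserstein ball $\mathcal P_\varepsilon(\PP)$ consists of the distributions $\QQ$ on $\Xi$ for which some coupling of $\xi\sim\PP$ and $\xi'\sim\QQ$ satisfies $\E|\xi-\xi'|\le\varepsilon$. A \emph{dataset} is a list of $N$ points of $\Xi$. We denote its empirical distribution by $\PP$ and its mean by $\mu$.

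An \emph{instance} consists of non-negative cost vectors $c,d$, non-negative matrices $A,B$ with $m$ rows, and a set $\X=\mathbb Z_+^{n_1}\times\R_+^{n_2}$. We assume that $B$ has no zero row. The wait-and-see cost is
\[
f(x,\xi):=g(\xi-Ax),\qquad g(z):=\min\{d^\top y:\ By\ge z,\ y\ge0\}.
\]
The 2-DRLP is
\begin{equation}\label{eq:problem}
J^*_\PP:=\min_{x\in\X}J_\PP(x),\qquad J_\PP(x):=c^\top x+h_\PP(x),\qquad h_\PP(x):=\sup_{\QQ\in\mathcal P_\varepsilon(\PP)}\E_\QQ[f(x,\xi)].
\end{equation}
We write $x^*$ for a solution of \eqref{eq:problem}. All minima over $\X$ in this article are attained, because large entries of $x$ can be truncated without changing $\min\{Ax,\hi\}$.

By linear programming duality,
\begin{equation}\label{eq:dual}
g(z)=\max_{w\in\Pi}w^\top z,\qquad\Pi:=\{w\ge0:\ B^\top w\le d\},
\end{equation}
and $\Pi$ is compact. Thus, $g$ is non-negative, non-decreasing, positively homogeneous and subadditive. Since $B\ge0$, we also have $g(z)=g(z_+)$. We use these facts without further mention.

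A \emph{rule} assigns a decision $\hat x\in\X$ to each instance and dataset. For given $\Xi$, $\varepsilon$ and $N$, its \emph{ratio} is the least $\rho\in[1,\infty]$ such that $J_\PP(\hat x)\le\rho J^*_\PP$ for all instances and datasets. The rule of \cite{cho} returns the $x$-part of a solution to
\begin{equation}\label{eq:affine}
\begin{aligned}
J^{\rm a}_\PP:=\min_{x\in\X,\ y(\cdot)\text{ affine}}\quad&c^\top x+\sup_{\QQ\in\mathcal P_\varepsilon(\PP)}\E_\QQ[d^\top y(\xi)]\\
\text{s.t.}\quad&Ax+By(\xi)\ge\xi,\quad y(\xi)\ge0\quad\forall\xi\in\Xi.
\end{aligned}
\end{equation}

The following lemma gives lower bounds on $h_\PP$ that require little knowledge of $\PP$. Its second inequality extends the aggregation of perturbations in \cite[Theorem 1]{cho} to convex costs.

\begin{lemma}\label{lem:basic}
Let $\PP$ be a distribution on $\Xi$ with mean $\mu$, and let $x\in\X$. Then
\begin{enumerate}
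\item[(a)] $h_{\delta_{\lo}}(x)\le h_\PP(x)$ and $h_{\delta_\mu}(x)\le h_\PP(x)$;
\item[(b)] $f(x,\mu)\le h_\PP(x)$, and $f(x,z)\le\max\{1,|z-\lo|/\varepsilon\}\,h_\PP(x)$ for all $z\in\Xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi\sim\PP$, and let $Z$ be an independent random point of $\Xi$. Suppose that $\E|Z-\lo|\le\varepsilon$. The point $\xi'=\max\{\xi,Z\}$ satisfies $|\xi'-\xi|\le|Z-\lo|$ and $f(x,\xi')\ge f(x,Z)$. Hence $\E f(x,Z)\le h_\PP(x)$, which is the first claim in (a). To obtain the second claim in (b), let $Z=z$ with probability $1/\max\{1,|z-\lo|/\varepsilon\}$ and $Z=\lo$ otherwise. The first claim in (b) is Jensen's inequality.

Now suppose that $\E|Z-\mu|\le\varepsilon$. Define
\[
\xi'_j:=\xi_j+\frac{(Z_j-\mu_j)_+}{\hi_j-\mu_j}(\hi_j-\xi_j)-\frac{(\mu_j-Z_j)_+}{\mu_j-\lo_j}(\xi_j-\lo_j),
\]
with $0/0=0$. Both fractions lie in $[0,1]$, and at most one is non-zero. Thus, $\xi'\in\Xi$, $\E[\xi'\mid Z]=Z$ and $\E|\xi'-\xi|=\E|Z-\mu|$. Jensen's inequality gives $\E f(x,Z)\le\E f(x,\xi')\le h_\PP(x)$, which completes (a).
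\end{proof}

\begin{remark}
Without some structure, the mean cannot give a ratio of smaller order than $r$. Let $\Xi=[0,1]$, let $x\in[0,1/3]$ be free of charge, and let $f(x,\xi)$ be the distance from $\xi$ to $[x,x+2/3]$. The distributions $\frac14\delta_0+\frac34\delta_{2/3}$ and $\frac34\delta_{1/3}+\frac14\delta_1$ have the same mean, and both optimal values are at most $\varepsilon=1/r$. Every $x$ costs at least $1/24$ under one of them.
\end{remark}

\section{Conservativeness of Affine Policies}\label{sec:affine}
In this section, we determine the ratio of the rule \eqref{eq:affine} on $\Xi=[0,1]^m$. We begin with a family of examples that is used again in Section~\ref{sec:mean}.

For $k\in[m]$ and $\gamma>0$, the instance $I(k,\gamma)$ has one continuous here-and-now variable, with $A=\one$ and $c=\gamma$. The columns of $B$ are the vectors $\one_S$ with $1\le|S|\le k$, each of cost 1. The vertices of $\{z\in[0,1]^m:|z|\le k\}$ are these columns and the origin. Therefore,
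\begin{equation}\label{eq:gk}
g(z)\le1+|z|/k\quad\forall z\in[0,1]^m.
\end{equation}

For $N\ge r$ and $s\in[1/r,1/4]$, put $p:=(\lfloor Ns\rfloor+1)/N$, so that $s<p\le2s\le1/2$. The dataset $\PP_s$ has one sample at $0$, one at $\one$, and $N-2$ at $\frac{Np-1}{N-2}\one$. Its mean is $p\one$, its box hull is $\Xi$, and all samples but one are at most $p\one$. In $I(1,\gamma)$, the cost $f(x,\xi)=|(\xi-x\one)_+|$ is 1-Lipschitz in $\xi$. Taking $x=p$, we obtain
\begin{equation}\label{eq:news}
J^*_{\PP_s}\le\gamma p+m/N+\varepsilon\le2\gamma s+2\varepsilon\qquad\text{in }I(1,\gamma).
\end{equation}

\begin{theorem}\label{thm:affine}
Let $\Xi=[0,1]^m$, and let $\alpha$ be given by \eqref{eq:alpha}. For every instance and dataset, every optimal decision $x^{\rm a}$ of \eqref{eq:affine} satisfies
\[
J_\PP(x^{\rm a})\le J^{\rm a}_\PP\le4\alpha J^*_\PP.
\]
Conversely, if $\alpha\ge16$ and $N\ge r$, there are an instance and a dataset with box hull $\Xi$ for which $x^{\rm a}$ is unique and $J_\PP(x^{\rm a})\ge\frac{\alpha}{16}J^*_\PP>0$.
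\end{theorem}
\begin{proof}
The first inequality holds because $f(x,\xi)\le d^\top y(\xi)$ for every feasible policy. By Lemma~\ref{lem:basic}(b), the decision $x^*$ with the constant policy that is optimal for $\xi=\one$ costs at most $rJ^*_\PP$. This proves the upper bound for $\varepsilon\ge\sqrt m$.

For $\varepsilon\le\sqrt m$, put $\varepsilon_1=\min\{1,\varepsilon\}$, so that $\alpha^2=m/\varepsilon_1$. Let $k=\lceil\alpha\rceil$, $a=Ax^*$ and $W=\{j:\mu_j<1/k\}$. Let $y^0$ and $y^j$ attain $f(x^*,\mu)$ and $f(x^*,e_j)$, respectively. Consider
\[
x=kx^*,\qquad y(\xi)=ky^0+\sum_{j\in W}\xi_jy^j.
\]
A row $j\notin W$ receives at least $k\mu_j\ge1$, and a row $j\in W$ receives at least $a_j+\xi_j(1-a_j)\ge\xi_j$. The policy is therefore feasible. Lemma~\ref{lem:basic}(b) gives $d^\top y^0\le h_\PP(x^*)$ and $d^\top y^j\le h_\PP(x^*)/\varepsilon_1$. Moreover, $\E_\QQ\sum_{j\in W}\xi_j\le m/k+\varepsilon$ throughout the ball. It follows that
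\[
J^{\rm a}_\PP\le\Big(k+\frac{m}{k\varepsilon_1}+\frac{\varepsilon}{\varepsilon_1}\Big)J^*_\PP\le(2\alpha+\alpha+\alpha)J^*_\PP.
\]

For the converse, consider $I(k,\gamma)$ and $\PP_s$ with $\gamma=m/(k-1+1/s)$, where $k$ and $s$ are chosen below. Let $(x,y(\cdot))$ be feasible in \eqref{eq:affine}, and let $Y_{Sj}$ be the coefficient of $\xi_j$ in $y_S$. Non-negativity of $y_S$ at $\mu-p\one_S$ gives $p\sum_{j\in S}Y_{Sj}\le y_S(\mu)$. We impose row $j$ at the point $\mu+(1-p)e_j$ and sum over $j$ to obtain
\[
m(1-x)\le\sum_S\Big(|S|\,y_S(\mu)+(1-p)\sum_{j\in S}Y_{Sj}\Big)\le\Big(k-1+\frac1p\Big)\sum_Sy_S(\mu).
\]
Thus, the objective of \eqref{eq:affine} is at least $\gamma x+(1-x)_+\,m/(k-1+1/p)$. As $p>s$, this exceeds $\gamma$ unless $x=1$. The pair $x=1$, $y\equiv0$ costs $\gamma$. Hence $x^{\rm a}=1$ and $J_\PP(x^{\rm a})=\gamma$, and the upper bound already proved shows that $J^*_\PP>0$.

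If $\varepsilon\le1$, take $k=1$ and $s=r^{-1/2}=1/\alpha$. Then $\gamma=ms$, and \eqref{eq:news} gives $J^*_\PP\le4ms^2=4\gamma/\alpha$.

If $\varepsilon>1$, take $k=\lceil\max\{\varepsilon,\sqrt m\}\rceil\le2m/\alpha$ and $s=k/m\in[1/r,1/8]$. Then $\gamma\ge m/(2k)\ge\alpha/4$, while \eqref{eq:gk} gives $J^*_\PP\le J_\PP(0)\le1+(pm+\varepsilon)/k\le4$.
\end{proof}

For each fixed $\varepsilon$, $\alpha$ is unbounded in $m$, which confirms the assertion in \cite{cho}. The refined model of \cite{cho} replaces $\Xi$ by a sub-box that contains the samples, so it coincides with \eqref{eq:affine} on $\PP_s$ and obeys the same lower bound. The example for $\varepsilon>1$ has exponentially many columns. The example with $k=1$ has only $m$ columns and gives the ratio $\sqrt r/4$ whenever $r\ge16$.

\section{Conservativeness Reduction Using Only the Sample Mean}\label{sec:mean}
We now show that the mean supports a much better decision. The upper bounds in this section hold on any box $\Xi\subset\R^m_+$.

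The rule first solves \eqref{eq:problem} with a single sample placed at $\mu$. By Lemma~\ref{lem:basic}(a), the resulting value $V$ is at most $J^*_\PP$. The rule then sets a uniform price on uncovered demand range and solves
\begin{equation}\label{eq:buy}
\min_{x\in\X}\ c^\top x+\frac{kV}{|\omega|}\,\big|(\omega-Ax)_+\big|
\end{equation}
for a parameter $k\ge1$. This is a mixed-integer linear program with $m$ auxiliary variables. Neither problem grows with $N$. Algorithm~\ref{alg:mean} combines the two solutions.

\begin{algorithm}[t]
\caption{Mean-based rule for \eqref{eq:problem}}\label{alg:mean}
\begin{algorithmic}
\Require Instance, support $\Xi$, radius $\varepsilon$, sample mean $\mu$
\Ensure Here-and-now decision $\hat x$
\State $k\gets\lceil r^{1/3}\rceil$
\State $x^0\gets$ a minimizer of $J_{\delta_\mu}$ over $\X$, \quad $V\gets J_{\delta_\mu}(x^0)$
\State $x^1\gets$ a solution to \eqref{eq:buy}
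\State $\hat x\gets(k+1)x^0+x^1$
\end{algorithmic}
\end{algorithm}

The analysis tracks the demand that the unknown solution $x^*$ covers in advance and $\hat x$ does not. The purchase $x^1$ reduces this demand by a factor $k$. The copies of $x^0$ reduce its expectation by another factor $k$. Both cost $O(kV)$, and balancing $k$ against $r/k^2$ gives the cube root.

\begin{theorem}\label{thm:upper}
For every box $\Xi\subset\R^m_+$, every $\varepsilon\in(0,|\omega|]$ and every $N$, Algorithm~\ref{alg:mean} has ratio at most $3r^{1/3}+4$. There is also a rule that ignores the dataset and has ratio at most $2\sqrt r+1$.
\end{theorem}
\begin{proof}
Put $H=V-c^\top x^0$. Lemma~\ref{lem:basic}(b), applied to $\delta_\mu$, gives
\begin{equation}\label{eq:cert}
f(x^0,\mu)\le H,\qquad f(x^0,\lo+z)\le(1+|z|/\varepsilon)H\quad\forall z\in[0,\omega].
\end{equation}
Let $b:=\min\{Ax^*,(\omega-Ax^1)_+\}$, which equals $(\omega-Ax^1)_+-(\omega-Ax^1-Ax^*)_+$. Comparing $x^1$ with $0$ and with $x^1+x^*$ in \eqref{eq:buy}, we obtain
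\begin{equation}\label{eq:exchange}
c^\top x^1\le kV,\qquad\frac{V|b|}{\varepsilon}\le\frac rk\,c^\top x^*.
\end{equation}

Define $z(\xi):=\min\{b,(\xi-\lo-k(\mu-\lo))_+\}\in[0,\omega]$. We claim that
\begin{equation}\label{eq:dominate}
\xi\le k\mu+Ax^1+(\xi-Ax^*)_++z(\xi)\quad\forall\xi\in\Xi.
\end{equation}
All terms on the right are non-negative, and $z_j=z_j(\xi)$ takes one of three values.
\begin{itemize}
\item If $z_j=(Ax^*)_j$, then $(\xi_j-(Ax^*)_j)_++z_j\ge\xi_j$.
\item If $z_j=(\omega_j-(Ax^1)_j)_+$, then $k\mu_j+(Ax^1)_j+z_j\ge\lo_j+\omega_j\ge\xi_j$.
\item Otherwise, $\xi_j\le\lo_j+k(\mu_j-\lo_j)+z_j\le k\mu_j+z_j$.
\end{itemize}
This proves \eqref{eq:dominate}. Subtracting $A\hat x$ and using $\lo\ge0$ yields
\[
\xi-A\hat x\le k(\mu-Ax^0)+(\xi-Ax^*)_++(\lo+z(\xi)-Ax^0).
\]
By \eqref{eq:cert}, it follows that
\[
f(\hat x,\xi)\le kH+f(x^*,\xi)+(1+|z(\xi)|/\varepsilon)H.
\]

Markov's inequality gives $\PP[z_j(\xi)>0]\le1/k$, so $\E_\PP|z(\xi)|\le|b|/k$. The function $|z(\cdot)|$ is 1-Lipschitz. Thus, $\E_\QQ|z(\xi)|\le|b|/k+\varepsilon$ for every $\QQ\in\mathcal P_\varepsilon(\PP)$. Using $H\le V$ and \eqref{eq:exchange}, we find
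\[
h_\PP(\hat x)\le(k+2)H+h_\PP(x^*)+\frac r{k^2}\,c^\top x^*.
\]
We add $c^\top\hat x\le(k+1)c^\top x^0+kV$ and use $\max\{1,r/k^2\}\le r^{1/3}$ to obtain
\begin{equation}\label{eq:final}
J_\PP(\hat x)\le(2k+2)V+r^{1/3}J^*_\PP.
\end{equation}
The first claim follows from $V\le J^*_\PP$ and $k\le r^{1/3}+1$.

For the second claim, let $x^0$ minimize $J_{\delta_{\lo}}$, with value $V\le J^*_\PP$. Solve \eqref{eq:buy} with $k=\sqrt r$, and return $\hat x=x^0+x^1$. With $H$ and $b$ defined as before, \eqref{eq:exchange} and the second part of \eqref{eq:cert} still hold. As in the first two cases above, $\xi\le Ax^1+(\xi-Ax^*)_++\lo+b$. Hence $f(\hat x,\xi)\le f(x^*,\xi)+(1+|b|/\varepsilon)H$, and
\[
J_\PP(\hat x)\le(k+1)V+h_\PP(x^*)+\frac rk\,c^\top x^*\le(2\sqrt r+1)J^*_\PP.\qedhere
\]
\end{proof}

\begin{remark}
The one-sample problem may still be hard for large $m$. However, \eqref{eq:final} holds for any pair $(x^0,H)$ that satisfies \eqref{eq:cert}, with $V=c^\top x^0+H$. On $\Xi=[0,1]^m$, this gives two cheaper versions.

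If $\varepsilon\le1$, minimize $c^\top x+H$ subject to $f(x,\mu)\le H$ and $\varepsilon f(x,e_j)\le H$ for all $j$. This mixed-integer linear program has polynomial size, and its value is at most $J^*_\PP$ by Lemma~\ref{lem:basic}(b). It implies \eqref{eq:cert} because $(z-Ax)_+\le\sum_jz_j(e_j-Ax)_+$. The bound $3r^{1/3}+4$ is unchanged.

If $\varepsilon>1$ and $x$ is continuous, consider the two-stage robust problem over $U=\{z\in\Xi:|z|\le\varepsilon\}$. Its value is at most $J^*_\PP$ by Lemma~\ref{lem:basic}(b). By \cite[Theorem 3.1]{eg}, an optimal affine policy on $U$, computable by linear programming, approximates this value within $O(\log n/\log\log n)$, where $n$ bounds the number of variables in each stage. Every $z\in\Xi$ is a sum of at most $1+2|z|/\varepsilon$ points of $U$ with disjoint supports. Thus, the resulting decision satisfies the second part of \eqref{eq:cert} with $H$ equal to twice its worst wait-and-see cost on $U$. Adding an optimal solution for the deterministic demand $\mu$ secures the first part and raises $V$ by at most $J^*_\PP$. We obtain a polynomial-time rule with ratio $O(r^{1/3}\log n/\log\log n)$.
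\end{remark}

Neither exponent in Theorem~\ref{thm:upper} can be lowered, whatever the computational effort.

\begin{theorem}\label{thm:lower}
Let $\Xi=[0,1]^m$ and $N\ge r$. A rule that uses the dataset only through its mean and box hull has ratio at least $r^{1/3}/5$. A rule that ignores the dataset has ratio at least $\sqrt r/2$.
\end{theorem}
\begin{proof}
Let $\rho$ be the ratio. For the first claim, we may assume $r\ge125$. Put $s=r^{-1/3}$ and consider $I(1,ms^2)$. Let $\PP'$ have $Np$ samples at $\one$ and the others at $0$. It has the same mean and box hull as $\PP_s$, so the rule returns the same $x$ on both. By \eqref{eq:news}, $J^*_{\PP_s}\le4ms^3$, while $J_{\PP_s}(x)\ge ms^2x$. Moreover, $J^*_{\PP'}\le J_{\PP'}(1)=ms^2$, while $J_{\PP'}(x)\ge ms(1-x)$. Hence $x\le4s\rho$ and $1-x\le s\rho$, which gives $\rho\ge1/(5s)$.

For the second claim, put $s=r^{-1/2}$ and consider $I(1,ms)$. If all samples are $0$, the optimal value is at most $\varepsilon=ms^2$, and $x$ costs at least $msx$. If all samples are $\one$, the optimal value is at most $ms$, and $x$ costs at least $m(1-x)$. Hence $x\le s\rho$ and $1-x\le s\rho$.
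\end{proof}

\section{Limits of Larger Summaries}\label{sec:summary}
The two datasets behind the cube-root bound in Theorem~\ref{thm:lower} have different variances, so a slightly richer summary might be expected to do much better. In this section, we show that it does not when $\varepsilon\ge1$. We then determine how large a summary must be to help. Throughout, $\Xi=[0,1]^m$.

A \emph{summary of size $D$} is either a continuous map $\Xi^N\to\R^D$ or an arbitrary map $\Xi^N\to\{0,1\}^D$. It may depend on $m$, $\varepsilon$ and $N$, but not on the instance. A rule is \emph{based on} the summary if its output depends only on the instance and the value of the summary. No regularity is required of the rule. Moments, box hulls and averages of continuous features are summaries of the first kind. Clusters or scenarios selected deterministically from the data alone, and stored in finite precision, are of the second kind.

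\subsection{Lower Bound}
We use the following form of the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:gv}
For positive integers $s$ and $t$, there are $2^t$ words in $[6s]^{st}$ any two of which agree in fewer than $t$ positions.
\end{lemma}
\begin{proof}
A uniformly random word agrees with a given word in at least $t$ positions with probability at most $\binom{st}{t}(6s)^{-t}\le(\mathrm e/6)^t<2^{-t}$. Any family of fewer than $2^t$ words can therefore be extended.
\end{proof}

We also use the topological Tverberg theorem of B\'ar\'any, Shlosman and Sz\H ucs \cite{bss}: \emph{if $K$ is prime, then for every continuous map from the simplex of dimension $(K-1)(D+1)$ to $\R^D$, there are $K$ points in pairwise disjoint faces that have the same image.}

The next lemma divides the demands into $K$ groups and finds $K$ datasets with the same summary. It then builds an instance in which each dataset requires a different group to be covered in advance.

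\begin{lemma}\label{lem:hard}
Let $K$ be prime, $t\ge\varepsilon$, $KLq\le m$ and $N\ge4K(D+K)$. Suppose that $[q]^L$ contains $n=96K^2(D+K)$ words any two of which agree in at most $t$ positions. Then every rule based on a summary of size $D$ has ratio at least $\frac13\min\{K,L/(2t)\}$.
\end{lemma}
\begin{proof}
Choose disjoint groups of coordinates $G_1,\ldots,G_K\subseteq[m]$, and identify each with $[L]\times[q]$. Denote the words by $u^1,\ldots,u^n$. Let $v^\ell\in\{0,1\}^m$ have its ones exactly at the positions $(i,u^\ell_i)$, $i\in[L]$, of every group.

\emph{Step 1: datasets.} We find datasets $\PP_1,\ldots,\PP_K$ with the same summary, and sets $S_1,\ldots,S_K\subseteq[n]$, such that
\begin{enumerate}
\item[(i)] every sample of $\PP_\kappa$ is a convex combination of the $v^\ell$ with $\ell\in S_\kappa$;
\item[(ii)] at least half of the samples of $\PP_\kappa$ equal some $v^\ell$ whose index lies in $S_\kappa$ and in no other $S_{\kappa'}$.
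\end{enumerate}

Suppose that the summary is continuous, and put $n'=(K-1)(D+1)+1\le n$. Given a probability vector $\theta\in\R^{n'}$, divide $[0,N]$ into consecutive intervals $E_1,\ldots,E_{n'}$ of lengths $N\theta_\ell$. Define a dataset by
\[
\xi^i(\theta):=\sum_{\ell\in[n']}\operatorname{length}(E_\ell\cap[i-1,i])\,v^\ell,\qquad i\in[N].
\]
It depends continuously on $\theta$. The topological Tverberg theorem gives $K$ vectors $\theta$ with disjoint supports $S_1,\ldots,S_K$ whose datasets have the same summary. Property (i) is immediate. Property (ii) holds because at most $n'-1\le N/2$ of the intervals $(i-1,i)$ contain a division point.

Suppose instead that the summary consists of $D$ bits. Put $t'=D+K$ and $L'=4Kt'$, and identify $[n]$ with $[L']\times[24K]$. Lemma~\ref{lem:gv} gives $2^{t'}$ words in $[24K]^{L'}$ with fewer than $t'$ pairwise agreements. To such a word $o$, associate the set $S=\{(i,o_i):i\in[L']\}$ and the dataset that runs cyclically through the $v^\ell$, $\ell\in S$. Since $2^{t'}\ge K2^D$, some $K$ of these datasets have the same summary. Each of their sets shares at most $(K-1)t'\le L'/4$ indices with the others. Each index occurs at most $\lceil N/L'\rceil\le2N/L'$ times in a dataset. Thus, (i) and (ii) hold.

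\emph{Step 2: the instance.} Let $\X=\R^K_+$, and let column $\kappa$ of $A$ be $\one_{G_\kappa}$, with cost $t$. The columns of $B$ are the unit vectors, with cost 1, and the vectors
\[
v^\ell\circ(\one-\one_{G_\kappa}),\qquad\kappa\in[K],\ \ell\in S_\kappa,
\]
with cost $t$. The unit columns make $f(x,\cdot)$ 1-Lipschitz. For $\ell\in S_\kappa$, we have $f(e_\kappa,v^\ell)\le t$. By (i) and convexity,
\[
J^*_{\PP_\kappa}\le J_{\PP_\kappa}(e_\kappa)\le t+t+\varepsilon\le3t.
\]

\emph{Step 3: the cost of the rule.} On this instance, the rule returns the same $x$ for all $K$ datasets. Choose $\kappa$ with $x_\kappa$ smallest. Let $\ell$ lie in $S_\kappa$ and in no other $S_{\kappa'}$, and put $w=v^\ell\circ\one_{G_\kappa}$. The inner product of $w$ with a unit column is at most 1. With a column built from $S_\kappa$, it is 0. With any other column, it counts the agreements of two different words and is at most $t$. Hence $w\in\Pi$, and \eqref{eq:dual} gives $f(x,v^\ell)\ge L(1-x_\kappa)_+$. By (ii),
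\[
J_{\PP_\kappa}(x)\ge tKx_\kappa+\tfrac L2(1-x_\kappa)_+\ge\min\{tK,L/2\}.
\]
Comparing this with Step 2 proves the lemma.
\end{proof}

\begin{theorem}\label{thm:summary}
Let $\Xi=[0,1]^m$ and $N\ge2m(D+1)$, and consider any rule based on a summary of size $D$.
\begin{enumerate}
\item[(a)] Its ratio is at least $\frac1{18}(m/t)^{1/3}$, where $t=\lceil\max\{\varepsilon,\log(m(D+1))\}\rceil$.
\item[(b)] If $\varepsilon\ge1$ and $D\le m^\beta$ for a positive integer $\beta$, its ratio is at least $c_\beta(m/\varepsilon)^{1/3}$, where $c_\beta>0$ depends only on $\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:hard} with primes $K$ such that $K^3\le m$. Its condition on $N$ then holds, because $4K(D+K)\le2K^3(D+1)$.

(a) Put $R=(m/(24t))^{1/3}$. If $R<2$, the stated bound is below 1. Otherwise, $m\ge192$ and $t\ge4$, and Bertrand's postulate gives a prime $K\in(R/2,R]$. Take $L=2Kt$ and $q=12K$, so that $KLq=24K^3t\le m$. Lemma~\ref{lem:gv} provides enough words, since
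\[
96K^2(D+K)\le96K^3(D+1)\le m(D+1)\le2^t.
\]
The ratio is therefore at least $K/3>R/6\ge\frac1{18}(m/t)^{1/3}$.

(b) Every ratio is at least 1, and $m/\varepsilon\le m$. We may thus assume that $m$ is large in terms of $\beta$. If $\varepsilon\ge\sqrt m$, then $t\le2\varepsilon$ in (a), and the claim follows.

Otherwise, put $\tau=\lceil\varepsilon\rceil$, $R=(m/\tau)^{1/3}$ and $\nu=7(\beta+2)$. Choose a prime $q\in(R/2,R]$. For large $m$, we have $q\ge m^{1/7}>\nu$. We use a repeated Reed--Solomon code: evaluate each polynomial of degree less than $\nu$ over $\mathbb F_q$ at all $q$ points, and repeat the result $\tau$ times. This gives $q^\nu\ge m^{\beta+2}\ge96q^2(D+q)$ words of length $L=\tau q$, any two of which agree in at most $\tau\nu$ positions. Since $\tau q^3\le m$, Lemma~\ref{lem:hard} applies with $K=q$ and $t=\tau\nu$. The ratio is at least $q/(6\nu)\ge(m/(2\varepsilon))^{1/3}/(12\nu)$.
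\end{proof}

\subsection{A Nearly Matching Summary}
We now show that the logarithmic dependence on $D$ in Theorem~\ref{thm:summary}(a) is essentially correct. For $t\in[m]$ and $z\ge0$, let
\[
g_t(z):=\max_{|W|\le t}g(z\circ\one_W)
\]
be the largest cost of covering $t$ entries of $z$. On a small set of coordinates, $g$ is controlled by $g_t$ and one linear function.

\begin{lemma}\label{lem:sparse}
Let $T\subseteq[m]$ and $\sigma=\sqrt{|T|/t}$. There is $\bar w\in\Pi$ such that
\[
g(z\circ\one_T)\le\sigma\bar w^\top z+(\sigma+1)g_t(z)\quad\forall z\ge0.
\]
\end{lemma}
\begin{proof}
Let $T_0$ consist of the $j\in T$ such that $w_j>0$ for some $w\in\Pi$. If $T_0$ is empty, the left side is zero. Otherwise, let $\bar w$ maximize $\prod_{j\in T_0}w_j$ over $\Pi$. First-order optimality gives $\sum_{j\in T_0}w_j/\bar w_j\le|T_0|$ for every $w\in\Pi$. Hence at most $|T|/\sigma=\sigma t$ indices $j\in T$ have $w_j>\sigma\bar w_j$. These indices can be split into at most $\sigma+1$ sets of size at most $t$, each contributing at most $g_t(z)$ to $w^\top(z\circ\one_T)$. The other indices contribute at most $\sigma\bar w^\top z$. The claim follows from \eqref{eq:dual}.
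\end{proof}

\begin{theorem}\label{thm:large}
Let $\Xi=[0,1]^m$ with $m\ge2$, and let $1\le\varepsilon\le m$ and $t\in[m]$. For every $N$, there is a rule based on a summary of $m^{7t}$ bits whose ratio is at most $36\,(m\log m/t)^{1/3}$.
\end{theorem}
\begin{proof}
\emph{Step 1: the summary.} Let $\check\xi$ be obtained by rounding the entries of $\xi$ down to multiples of $1/m$. A \emph{cylinder} is a set of points $\xi$ for which $t$ specified entries of $\check\xi$ take specified values. There are at most $M:=m^t(m+1)^t$ cylinders. Draw $m^2(M+1)$ independent points from $\PP$, and let $\PP'$ be their empirical distribution. By Hoeffding's inequality and a union bound, the event
\begin{equation}\label{eq:approx}
|\PP(E)-\PP'(E)|\le1/m\quad\text{for every union $E$ of cylinders}
\end{equation}
fails with probability at most $2^{M+1}\mathrm e^{-2(M+1)}<1$. Rounding the points preserves \eqref{eq:approx}. The summary is the lexicographically first list of $m^2(M+1)$ grid points that satisfies \eqref{eq:approx}, and $\PP'$ now denotes its empirical distribution. It takes at most $m^4(M+1)\le m^{7t}$ bits.

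For $x\in\X$ and a distribution $\QQ$, define
\[
z_x(\xi):=(\check\xi-Ax)_+,\qquad F_\QQ(x):=g(\E_\QQ z_x)+\E_\QQ g_t(z_x),\qquad C(x):=f(x,\one)/m.
\]
The superlevel sets of $g_t(z_x(\cdot))$, and those of each entry of $z_x(\cdot)$, are unions of cylinders. Moreover, $0\le z_x\le(\one-Ax)_+$ and $0\le g_t(z_x)\le f(x,\one)$. Integrating \eqref{eq:approx} over the levels gives the first of the inequalities
\begin{equation}\label{eq:F}
|F_\PP(x)-F_{\PP'}(x)|\le2C(x),\qquad F_\PP(x)\le2h_\PP(x),\qquad C(x)\le h_\PP(x).
\end{equation}
The second follows from Jensen's inequality, and the third from Lemma~\ref{lem:basic}(b) and $\varepsilon\ge1$.

\emph{Step 2: the rule.} Put $k=(m\log m/t)^{1/3}\ge1$. Let $x^0$ minimize $c^\top x+F_{\PP'}(x)+2C(x)$ over $\X$, with value $V$. By \eqref{eq:F},
\begin{equation}\label{eq:V}
V\le6J^*_\PP,\qquad c^\top x^0+\max\{F_\PP(x^0),2C(x^0)\}\le V.
\end{equation}
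Let $x^1$ minimize
\begin{equation}\label{eq:logbuy}
c^\top x-\frac{kV}{m\log m}\sum_{j\in[m]}\log\min\{1,\,1/m+(Ax)_j\}
\end{equation}
over $\X$, and let $x^2$ minimize $J_{\delta_0}$. The rule returns $\hat x=x'+x^2$, where $x'=3x^0+2x^1$.

\emph{Step 3: the ratio.} Put $a=\one/m+Ax^1$ and $T=\{j:a_j\le1/2,\ a_j\le(Ax^*)_j\}$. Replacing $x^1$ by $x^1+x^*$ raises each summand of \eqref{eq:logbuy} with $j\in T$ by at least 1 and lowers no summand. Comparing $x^1$ with $0$ and with $x^1+x^*$ therefore gives
\[
c^\top x^1\le kV,\qquad kV|T|\le(m\log m)\,c^\top x^*.
\]
With $\sigma=\sqrt{|T|/t}$, we obtain $(\sigma V)^2\le k^2Vc^\top x^*$, and hence $\sigma V\le\sqrt6\,kJ^*_\PP$.

For $j\notin T$, we have $\min\{1,(Ax^*)_j\}\le2a_j$. For $j\in T$, we use $\xi_j\le\check\xi_j+1/m$. Together these give
\[
\xi-Ax'\le(\xi-Ax^*)_++2(\one/m-Ax^0)+z_{x^0}(\xi)\circ\one_T.
\]
Note that $g(\one/m-Ax^0)\le C(x^0)$ and that $\bar w^\top\E_\PP z_{x^0}\le g(\E_\PP z_{x^0})$ for $\bar w\in\Pi$. Lemma~\ref{lem:sparse} then yields
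\[
\E_\PP f(x',\xi)\le h_\PP(x^*)+2C(x^0)+(\sigma+1)F_\PP(x^0).
\]

It remains to account for the perturbation of $\PP$. For all $\xi,\xi'\in\Xi$, Lemma~\ref{lem:basic}(b) gives
\[
f(\hat x,\xi')\le f(x',\xi)+f(x^2,(\xi'-\xi)_+)\le f(x',\xi)+(1+|\xi'-\xi|/\varepsilon)\,h_{\delta_0}(x^2).
\]
Thus, $h_\PP(\hat x)\le\E_\PP f(x',\xi)+2h_{\delta_0}(x^2)$. By \eqref{eq:V} and Lemma~\ref{lem:basic}(a), we conclude that
\[
J_\PP(\hat x)\le3V+2kV+\sigma V+h_\PP(x^*)+2J^*_{\delta_0}\le\big(21+(12+\sqrt6)k\big)J^*_\PP\le36kJ^*_\PP.\qedhere
\]
\end{proof}

We make no claim about the running time of this rule. Its purpose is to locate the limit of what a summary can achieve.

\begin{corollary}
Let $\Xi=[0,1]^m$ with $m\ge2$, and let $1\le\varepsilon\le m$, $m\le D\le2^m$ and $N\ge2m(D+1)$. Let $\rho^*$ be the infimum of the ratios of all rules based on summaries of size $D$. There is an absolute constant $C_0$ such that
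\[
\frac1{C_0}\Big(\frac m{\varepsilon+\log D}\Big)^{1/3}\le\rho^*\le C_0(\log m)^{2/3}\Big(\frac m{\varepsilon+\log D}\Big)^{1/3}.
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:summary}(a). If $\log D\le\max\{\varepsilon,7\log m\}$, the upper bound follows from Theorem~\ref{thm:upper}, because the mean is a summary of size $m$. Otherwise, apply Theorem~\ref{thm:large} with $t=\lfloor\log D/(7\log m)\rfloor$.
\end{proof}

\begin{remark}
In Lemma~\ref{lem:hard}, the instance is chosen after the summary. Theorem~\ref{thm:summary} therefore concerns summaries that must serve every instance, as those of \cite{cho} do. It does not restrict summaries tailored to one instance, or random subsamples that need only succeed with high probability on each fixed instance.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We quantified the price of independence of sample size for covering 2-DRLPs on the unit cube. The affine-policy decision has a ratio of order at least $(m/\varepsilon)^{1/2}$, while the best use of the same sample mean gives order $(m/\varepsilon)^{1/3}$. For $\varepsilon\ge1$, no deterministic, instance-independent summary of polynomial size lowers this order, whether it consists of continuous statistics or of bits. The lower bounds use only continuous variables and so apply to the general model of \cite{cho}. The upper bounds require that here-and-now decisions can be added, and thus do not cover unit commitment. It remains open to find the best ratio of polynomial-size summaries for $\varepsilon<1$ and to remove the factor $(\log m)^{2/3}$ for large summaries.

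\end{document}
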